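\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\alg}{\texttt{FedSupLinUCB}}
\newcommand{\wb}{\overline{w}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\reg}{\mathsf{reg}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof for Asynchronous Federated Linear Bandits\\ with Finite Adversarial Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Fan, Zhou, Tian and Shen (2023), in which $M$ asynchronous clients play $T$ rounds of a $d$-dimensional linear bandit with finite adversarial action sets. It asserts that Async-\alg{} has regret $\tilde O(\sqrt{dT})$ and communication cost $O(dM^2\log d\log T)$. We give a short, self-contained proof that reads the data in the order in which the server receives them. The proof keeps all the original parameters, and it also permits a larger communication threshold, which lowers the cost to $O(dM\log d\log T)$. One index in the published pseudocode has to be corrected: a communication triggered by layer $s$ should synchronize layers $s,\dots,S$ instead of $0,\dots,S$. We show that some correction is unavoidable, because the algorithm as printed can suffer regret $\Omega(d\sqrt{dT})$.
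\end{abstract}

\section{Introduction}

In a federated linear bandit, several clients learn one reward parameter and pool their observations through a server. They want the regret of a single learner that sees everything, while contacting the server rarely. For finite action sets chosen by an oblivious adversary, the single-learner benchmark is $\tilde O(\sqrt{dT})$ \citep{auer,chu}. \citet{fan} designed Async-\alg{} to reach it when clients arrive in an arbitrary order. Its guarantee, stated in their Section 5.2, is the subject of this paper.

Three difficulties shape the existing proof. First, clients act on outdated gram matrices. To sum their confidence widths, \citet{fan} reorder the arrivals, introduce a virtual global model, compare it with the local models, and apply the elliptical potential lemma. Separate arguments bound the size of the initial layer and the number of communications.

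Second, the server holds a random subset of the past observations, so martingale inequalities do not apply in chronological order. For this, \citet{fan} import a lemma of \citet{he}, which controls all the data and each of the $M$ unsent buffers separately. That detour is the source of the factor $M^2$ in the communication cost.

Third, the rate $\sqrt{dT}$ requires that the samples in each later layer be selected independently of their own noise. Here the published argument has a gap. The rewards of one layer influence when the layers above it trigger communication. In the printed algorithm such a communication refreshes \emph{every} layer, so these rewards influence the later samples of their own layer.

\begin{table}[ht]
\centering\small
\caption{Guarantees for asynchronous federated linear bandits}
\smallskip
\begin{tabular}{l|c|c|c}
\hline
\textbf{Algorithm} & \textbf{Threshold} & \textbf{Regret} & \textbf{Communication}\\ \hline
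FedLinUCB \citep{he} & $1/M^2$ & $\tilde O(d\sqrt T)$ & $O(dM^2\log T)$\\
Async-\alg, as printed (Prop.~\ref{prop:counter}) & $1/M^2$ & $\Omega(d\sqrt{dT})$ & $O(dM^2\log d\log T)$\\
Async-\alg, corrected (Thm.~\ref{thm:main}) & $1/M^2$ & $\tilde O(\sqrt{dT})$ & $O(dM^2\log d\log T)$\\
Async-\alg, corrected (Thm.~\ref{thm:main}) & $1/M$ & $\tilde O(\sqrt{dT})$ & $O(dM\log d\log T)$\\ \hline
\end{tabular}

\smallskip
{\scriptsize Regret is worst-case. Additive terms polylogarithmic in $T$ are omitted (see Remark 1). FedLinUCB allows infinitely many arms.}
\end{table}

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=*]\itemsep=0pt
\item We obtain the communication cost and the sum of the widths from one telescoping sum over uploads (Lemma~\ref{lem:batch}). The reordering of arrivals, the virtual model, the comparison lemmas, the epochs and the bound on the initial layer are no longer needed.
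\item We observe that no decision reads a reward before it is uploaded. In upload order the server's data are therefore an ordinary adapted sequence, and the buffers need no concentration bound (Lemma~\ref{lem:conf}). This also saves a factor $M$ in communication.
\item We close the gap by changing one index in the pseudocode, and we prove that the regret claim is false for the printed version (Proposition~\ref{prop:counter}). The counterexample plays no part in the proof of the theorem.
\end{itemize}

\section{Related Works}

Layered screening, and the use of lower layers to select the samples of higher ones, are due to \citet{auer} and \citet{chu}. \citet{fan} build on the refinement of \citet{ruan}, with an initial layer based on the confidence sets of \citet{abbasi}. Our Lemma~\ref{lem:screen} is the usual screening argument of these papers. Obliviousness is essential: with $K\le d$ adaptively chosen arms and $T\ge d^2$, \citet{jin} proves a lower bound of $\Omega(K^{1/4}\sqrt{dT})$.

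Determinant-triggered communication was studied by \citet{wang} for synchronous clients, and by \citet{liwang} and \citet{he} for asynchronous ones. Apart from \citet{fan}, the closest work is \citet{he}. Our split into stale and fresh uploads adapts their idea of setting aside each client's first communication after a determinant doubles. Their confidence radius contains a factor of order $M\sqrt C$, where $C$ is the threshold, and this factor persists in recent work \citep{yang}. We avoid it by the classical principle of deferred decisions, applied to a table of noise variables as in \citet[Section 4.6]{book}. This step uses the oblivious model of \citet{fan}, and we claim no improvement in the more adaptive model of \citet{he}. We know of no other proof of the theorem of \citet{fan}.

Adaptive sampling is known to bias sample means \citep{nie}, and such biases can add up over $d$ coordinates; see the exercises of \citet[Chapter 20]{book} and \citet{lattimore}. Our counterexample uses this mechanism. Its new ingredient is that communication times let an oblivious adversary simulate adaptive sampling.

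\section{System Model and Preliminaries}

\subsection{Problem Formulation}

We work in the asynchronous model of \citet{fan}, with $d,T\ge2$. In round $t\in[T]$, one client $i_t\in[M]$ sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ of norm at most $1$ and pulls an arm $a_t$. Writing $x_t=x_{t,a_t}$, it observes $r_t=\theta^\top x_t+\epsilon_t$. Here $\|\theta\|\le1$, and the noises are independent with $\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all real $\lambda$. The contexts and arrivals are independent of the noise, so we regard them as fixed. The regret is
\[
R_T=\sum_{t=1}^T\reg_t,\qquad \reg_t=\max_{a\in[K]}\theta^\top x_{t,a}-\theta^\top x_t\le 2 .
\]
The communication cost counts the rounds in which a client contacts the server.

\subsection{Preliminaries}

\paragraph{Information encoding.} Data are kept in layers $s=0,\dots,S$, where $S=\lceil\log_2d\rceil$. For each layer, the server has a pair $(A_s^{ser},b_s^{ser})$, and client $i$ has its most recently downloaded copy $(A^i_s,b^i_s)$. These start at $(I,0)$. Client $i$ also has a buffer $(\Delta A^i_s,\Delta b^i_s)$, which starts at $(0,0)$. We write $\|x\|_A^2=x^\top Ax$ and
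\[
L=d\log_2(1+T/d)\ge1 .
\]
Every gram matrix below has trace at most $d+T$, and hence determinant at most $2^L$.

\paragraph{Synchronization procedure.} To \emph{synchronize layer $s$}, a client adds its layer-$s$ buffer to the server's pair, empties that buffer, and replaces its copy by the server's new pair.

\section{The \alg{} Framework}

The parameters of \citet{fan} are $\wb_s=2^{-s}d^{3/2}/\sqrt T$ and
\[
\alpha_0=1+\sqrt{d\ln(2M^2T/\delta)},\qquad \alpha_1=\dots=\alpha_S=1+\sqrt{2\ln(2KMT\ln d/\delta)} .
\]
In round $t$, the client $i=i_t$ computes estimates and widths from its downloaded copies alone:
\[
\hat r_{t,s,a}=x_{t,a}^\top(A^i_s)^{-1}b^i_s,\qquad w_{t,s,a}=\alpha_s\|x_{t,a}\|_{(A^i_s)^{-1}} .
\]
The subroutine \texttt{S-LUCB} starts at $s=0$ with
$\Ac_0=\{a:\hat r_{t,0,a}+w_{t,0,a}\ge\max_{a'}(\hat r_{t,0,a'}-w_{t,0,a'})\}$
and repeats the following until an arm is pulled.
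\begin{enumerate}\itemsep=0pt
\item If $s=S$, pull an arm of $\Ac_S$.
\item Otherwise, if some $a\in\Ac_s$ has $w_{t,s,a}>\wb_s$, pull an arm of $\Ac_s$ with the largest $w_{t,s,a}$.
\item Otherwise, \emph{pass} to layer $s+1$ with $\Ac_{s+1}=\{a\in\Ac_s:\hat r_{t,s,a}\ge\max_{a'\in\Ac_s}\hat r_{t,s,a'}-2\wb_s\}$.
\end{enumerate}
Ties and free choices are resolved by a fixed ordering of the arms. We denote by $s_t$ the layer in which the arm is pulled, and put $w_t=w_{t,s_t,a_t}$ and $\Psi_s=\{t:s_t=s\}$.

\section{Asynchronous \alg}

\subsection{Algorithm}

Having pulled an arm in layer $s=s_t$, client $i$ adds $(x_tx_t^\top,r_tx_t)$ to its layer-$s$ buffer. Layer $s$ \emph{triggers} a communication if
\begin{equation}\label{eq:trigger}
\det(A^i_s+\Delta A^i_s)>(1+C)\det(A^i_s).
\end{equation}
Under the \emph{printed rule} \citep[Algorithm 3, Line 8]{fan}, the client then synchronizes layers $0,\dots,S$. Under the \emph{corrected rule}, it synchronizes layers $s,\dots,S$. This is our only change. Synchronizing layer $s$ alone, as \citet{fan} do in their synchronous algorithm, works with the same proof.

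\subsection{Performance Analysis}

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $0<C\le1/M$, and run Async-\alg{} with the corrected rule. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T\le 16\alpha_0^2L\sqrt{T/d^3}+16\alpha_1\sqrt{SLT}+8\sqrt{dT}+2MSL=\tilde O\big(\sqrt{dT}+dM\big).
\end{equation}
On every run, and under either rule, the communication cost is at most $(S+1)(M+2/C)L$. This is $O(dM^2\log d\log T)$ for $C=1/M^2$, and $O(dM\log d\log T)$ for $C=1/M$.
\end{theorem}

\noindent\textit{Remark 1.} The choice $C=1/M^2$ gives the bounds of \citet{fan}. Their proof has an additive term $\alpha_0dM\log(1+T/d)=\tilde O(d^{3/2}M)$, which their statement absorbs into $\tilde O(\sqrt{dT})$. Ours is $\tilde O(dM)$, and is absorbed once $T\ge dM^2$. Some such term is necessary: if $M=T$ and each client appears once, all decisions are made without data and the regret can be linear.

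\medskip
\noindent\textit{Remark 2.} The corrected rule is used at one point, in the proof of Lemma~\ref{lem:conf}. The next result, proved in Appendix~\ref{app:counter}, shows that no proof of the regret bound exists for the printed rule.

\begin{proposition}\label{prop:counter}
Fix $M\ge1$ and $0<\delta<1$, and let $C=1/M^2$. There is a sequence of instances with $K=2$, i.i.d.\ standard Gaussian noise, $d\to\infty$ and $d^3\le T\le d^{7/2}$, on which Async-\alg{} with the printed rule has $R_T\ge\frac d4\sqrt{dT}$ with probability tending to $1$.
\end{proposition}

\paragraph{Communication cost analysis.} We outline the idea here; Appendices~\ref{app:support}--\ref{app:async} contain the full proof of Theorem~\ref{thm:main}. A synchronization that more than doubles the client's determinant can occur at most $L$ times per client and layer. At any other synchronization, the client's matrix is within a factor $2$ of the server's. The squared widths of the uploaded samples, divided by $\alpha_s^2$, then sum to at most twice the increase in the server's log-determinant. These increases total $O(L)$, which bounds the regret. Each trigger uses $\Omega(C)$ of the same total, which bounds the communication.

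\section{Conclusion}

Viewed in upload order, each layer of Async-\alg{} behaves like a single learner: its log-determinant telescopes and its noise forms a martingale. With the corrected synchronization rule, this gives a short proof of the guarantee of \citet{fan} and a communication cost linear in $M$. Their synchronous algorithm and their variance-adaptive and corruption-robust extensions are not treated here.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.

\bibitem[Auer(2002)]{auer}
Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3:397--422.

\bibitem[Chu et~al.(2011)]{chu}
Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. \emph{AISTATS}.

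\bibitem[Fan et~al.(2023)]{fan}
Fan, L., Zhou, R., Tian, C., and Shen, C. (2023). Federated linear bandits with finite adversarial actions. \emph{NeurIPS}. arXiv:2311.00973.

\bibitem[He et~al.(2022)]{he}
He, J., Wang, T., Min, Y., and Gu, Q. (2022). A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. arXiv:2207.03106.

\bibitem[Jin(2026)]{jin}
Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

\bibitem[Lattimore(2023)]{lattimore}
Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, PMLR 195:2095--2113.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book}
Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Li and Wang(2022)]{liwang}
Li, C. and Wang, H. (2022). Asynchronous upper confidence bound algorithms for federated linear bandits. \emph{AISTATS}. arXiv:2110.01463.

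\bibitem[Nie et~al.(2018)]{nie}
Nie, X., Tian, X., Taylor, J., and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}. arXiv:1708.01977.

\bibitem[Ruan et~al.(2021)]{ruan}
Ruan, Y., Yang, J., and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}.

\bibitem[Wang et~al.(2019)]{wang}
Wang, Y., Hu, J., Chen, X., and Wang, L. (2019). Distributed bandit learning: Near-optimal regret with efficient communication. arXiv:1904.06309.

\bibitem[Yang et~al.(2026)]{yang}
Yang, H., Xie, H., Liu, X., and Lian, D. (2026). Scaling federated linear contextual bandits via sketching. arXiv:2605.00500.

\end{thebibliography}

\appendix

\section{Supporting Lemmas}\label{app:support}

Both facts are standard. We include their proofs so that nothing is imported from the bandit literature.

\begin{lemma}\label{lem:det}
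Let $V\succ0$, $B\succeq0$ and $\rho=\det(V+B)/\det V$. Then $V+B\preceq\rho V$ and
\[
\tr\big((V+B)^{-1}B\big)\le\ln\rho\le\tr(V^{-1}B)\le\rho-1 .
\]
\end{lemma}
\begin{proof}
Let $\nu_j\ge0$ be the eigenvalues of $V^{-1/2}BV^{-1/2}$. Then $\rho=\prod_j(1+\nu_j)\ge1+\max_j\nu_j$, and the display reads $\sum_j\frac{\nu_j}{1+\nu_j}\le\sum_j\ln(1+\nu_j)\le\sum_j\nu_j\le\prod_j(1+\nu_j)-1$.
\end{proof}

\begin{lemma}[{\citealp[Theorem 1]{abbasi}}]\label{lem:selfnorm}
Let $(\Fc_k)$ be a filtration. Suppose $z_k\in\mathbb R^d$ is $\Fc_{k-1}$-measurable, and $\eta_k$ is $\Fc_k$-measurable and $1$-sub-Gaussian given $\Fc_{k-1}$. Put $V_k=I+\sum_{j\le k}z_jz_j^\top$ and $u_k=\sum_{j\le k}\eta_jz_j$. With probability at least $1-p$, all $k$ satisfy $\|u_k\|^2_{V_k^{-1}}\le\ln\det V_k+2\ln(1/p)$.
\end{lemma}
\begin{proof}
For each $v\in\mathbb R^d$, the process $\exp(v^\top u_k-\frac12v^\top(V_k-I)v)$ is a nonnegative supermartingale starting at $1$. So is its average over $v\sim N(0,I)$, which equals $(\det V_k)^{-1/2}\exp(\frac12\|u_k\|^2_{V_k^{-1}})$. By the maximal inequality, this average ever exceeds $1/p$ with probability at most $p$.
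\end{proof}

\section{A Lemma for the SupLinUCB Subroutine}

Let $\Ec$ be the event that $|\hat r_{t,s,a}-\theta^\top x_{t,a}|\le w_{t,s,a}$ for all $t\in[T]$, $a\in[K]$ and $0\le s<S$.

\begin{lemma}\label{lem:screen}
On $\Ec$, we have $\reg_t\le4w_t$ if $s_t=0$, and $\reg_t\le8\wb_{s_t}$ if $s_t\ge1$.
\end{lemma}
\begin{proof}
Fix $t$, write $\mu_a=\theta^\top x_{t,a}$, and let $a^*$ be an optimal arm. Then $a^*\in\Ac_0$, because its upper confidence bound is at least $\mu_{a^*}$ and no lower confidence bound exceeds $\mu_{a^*}$. If $s_t=0$, then $w_{t,0,a^*}\le w_t$, and $a_t\in\Ac_0$ gives
\[
\mu_{a^*}-2w_t\le\hat r_{t,0,a^*}-w_{t,0,a^*}\le\hat r_{t,0,a_t}+w_t\le\mu_{a_t}+2w_t .
\]
If layer $s$ is passed and $a^*\in\Ac_s$, all layer-$s$ estimates on $\Ac_s$ are accurate to within $\wb_s$. Hence $a^*\in\Ac_{s+1}$, and each $a\in\Ac_{s+1}$ has $\mu_{a^*}-\mu_a\le4\wb_s=8\wb_{s+1}$. Induction on $s$ finishes the proof.
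\end{proof}

\section{Supporting Lemmas and Proofs for Async-\alg}\label{app:async}

\paragraph{Proof outline.} The theorem follows from one deterministic lemma and one probabilistic lemma. We state them, deduce the theorem, and then prove them.

\begin{lemma}\label{lem:batch}
Let $C\le1/M$. Under either rule, each layer $s$ triggers at most $(M+2/C)L$ communications. Moreover, there is a set $X_s\subseteq\Psi_s$ with $|X_s|\le ML$ and $\sum_{t\in\Psi_s\setminus X_s}w_t^2\le4\alpha_s^2L$.
\end{lemma}

\begin{lemma}\label{lem:conf}
Under the corrected rule, $\mathbb P[\Ec]\ge1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(\textbf{Regret analysis}) Assume $\Ec$. The rounds in $X_0\cup\dots\cup X_{S-1}$ cost at most $2MSL$. To the other rounds we apply Lemmas~\ref{lem:screen} and~\ref{lem:batch}, noting that $w_t>\wb_{s_t}$ whenever $s_t<S$.
\begin{itemize}\itemsep=0pt
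\item Those in layer $0$ cost at most $4\sum w_t\le4\sum w_t^2/\wb_0\le16\alpha_0^2L\sqrt{T/d^3}$.
\item Those in layers $1,\dots,S-1$ cost at most $8\sum w_t\le8\sqrt{T\sum w_t^2}\le16\alpha_1\sqrt{SLT}$.
\item Those in layer $S$ cost at most $8T\wb_S\le8\sqrt{dT}$.
\end{itemize}
This proves \eqref{eq:main}, since $\alpha_0^2,L=\tilde O(d)$ and $\alpha_1,S=\tilde O(1)$.

(\textbf{Communication cost analysis}) Sum the first claim of Lemma~\ref{lem:batch} over the $S+1$ layers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
A client's synchronizations of layer $s$ cut its rounds in $\Psi_s$ into \emph{batches}, possibly empty, the last of which is never uploaded. Throughout a batch the client uses a single matrix $V$. With $B=\sum x_tx_t^\top$ over the batch, define its \emph{weight} as
\[
q=\sum w_t^2/\alpha_s^2=\tr(V^{-1}B).
\]
Suppose that uploading the batch takes the server's matrix from $W$ to $W+B$, so that $V\preceq W$. Call the batch \emph{stale} if $\det(W+B)>2\det V$, and \emph{fresh} otherwise. The client replaces $V$ by $W+B$, and its determinant is nondecreasing in $[1,2^L]$. Hence each client has at most $L$ stale batches.

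For a fresh batch, Lemma~\ref{lem:det} gives $W+B\preceq2V$, and then
\[
q\le2\tr\big((W+B)^{-1}B\big)\le2\big(\ln\det(W+B)-\ln\det W\big).
\]
The right side is nonnegative and telescopes over all uploads, so the fresh batches have total weight at most $2L\ln2$. A batch that triggers \eqref{eq:trigger} has $q>\ln(1+C)\ge C\ln2$ by Lemma~\ref{lem:det}. Thus layer $s$ triggers at most $ML+2L/C$ times.

Let $X_s$ consist of the last round of each nonempty stale batch. Once these rounds are removed, each of the at most $ML+M$ stale or never-uploaded batches is a buffer that did not satisfy \eqref{eq:trigger}. Its weight is then at most $C$, by Lemma~\ref{lem:det}. The total weight of $\Psi_s\setminus X_s$ is therefore at most $2L\ln2+CM(L+1)\le4L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Draw in advance a table of independent variables $\epsilon_{t,s}$, with $\epsilon_{t,s}$ distributed as $\epsilon_t$, and use $\epsilon_{t,s_t}$ in round $t$. Since $s_t$ is determined by earlier rounds, the law of the run is unchanged. If a layer-$s$ pair $(A,b)$ is built from a set $J$ of rounds, then
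\begin{equation}\label{eq:error}
x^\top A^{-1}b-x^\top\theta=x^\top A^{-1}(u-\theta),\qquad u=\sum_{\tau\in J}\epsilon_{\tau,s}x_\tau .
\end{equation}

\emph{Layer $0$.} Condition on columns $1,\dots,S$ of the table. List the layer-$0$ rounds as $\tau_1,\tau_2,\dots$ in the order in which they reach the server, chronologically within an upload. Put $(z_k,\eta_k)=(x_{\tau_k},\epsilon_{\tau_k,0})$, padded with zeros after the list ends, and let $\Fc_k=\sigma(\eta_1,\dots,\eta_k)$.

Neither \texttt{S-LUCB} nor \eqref{eq:trigger} reads a buffered reward. We can therefore simulate the run while uncovering each entry of column $0$ only when its round joins the list. This simulation determines $\tau_k$ and $z_k$, or that the list has ended, from $\eta_1,\dots,\eta_{k-1}$. It then uncovers an entry that it has not read before, so $\eta_k$ is $1$-sub-Gaussian given $\Fc_{k-1}$.

Every downloaded pair is built from an initial segment of the list. By Lemma~\ref{lem:selfnorm}, with probability at least $1-\delta/2$ all these pairs satisfy
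\[
\|u\|^2_{A^{-1}}\le d\ln(1+T/d)+2\ln(2/\delta)\le d\ln(2T/\delta)\le(\alpha_0-1)^2 .
\]
As $\|\theta\|_{A^{-1}}\le1$, Cauchy--Schwarz bounds the absolute value of \eqref{eq:error} by $\alpha_0\|x\|_{A^{-1}}$.

\emph{Layers $1\le s<S$.} Let the \emph{lower state} consist of all data in layers $0,\dots,s-1$ together with the matrices of layer $s$, at the server and at all clients, buffers included. The lower state decides whether $s_t\le s$. If $s_t\le s$, it also decides $s_t$, $a_t$ and the test \eqref{eq:trigger}, and its update uses only columns $0,\dots,s-1$. If $s_t>s$, \emph{the corrected rule leaves it unchanged}. By induction on $t$, conditioning on columns $0,\dots,s-1$ therefore fixes the set $J$ and the contexts $(x_\tau)_{\tau\in J}$ of the layer-$s$ pair used in any given round. Column $s$ is independent of this conditioning.

Fix $x=x_{t,a}$ and put $v=A^{-1}x$. Conditionally, $v^\top u$ is sub-Gaussian with variance proxy $\sigma^2=v^\top(A-I)v=\|x\|^2_{A^{-1}}-\|v\|^2$. So, except with probability $2e^{-(\alpha_1^2-1)/2}$, the absolute value of \eqref{eq:error} is at most
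\[
\sigma\sqrt{\alpha_1^2-1}+\|v\|\le\alpha_1\|x\|_{A^{-1}},
\]
again by Cauchy--Schwarz. With $\beta=\alpha_1-1\ge\sqrt2$, the exceptional probability is $2e^{-\beta^2/2}e^{-\beta}\le\delta/(4KT\ln d)$. There are $KT(S-1)\le2KT\ln d$ triples $(t,s,a)$, so together they contribute at most $\delta/2$.
\end{proof}

\section{Proof of the Lower Bound for the Printed Rule}\label{app:counter}

\paragraph{Proof outline.} To prove Proposition~\ref{prop:counter}, we make layer $3$ trigger when a coordinate of the layer-$2$ estimate is too high. The printed rule then synchronizes layer $2$ early, which stops the sampling of that coordinate. Each coordinate acquires a small upward bias, and the sum of the biases eliminates the optimal arm.

\paragraph{Parameters.} Only one client is ever active, so we drop its index and write $\hat\theta_s=A_s^{-1}b_s$. Let $\theta=e_d$. To \emph{offer} $e_j$ means to give both arms the context $e_j$. Put
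\[
g(m)=\lfloor(1+C)m\rfloor+1,\qquad \mathcal G=\{1,g(1),g(g(1)),\dots\},\qquad p_s=(\alpha_s/\wb_s)^2=4^s\alpha_s^2T/d^3 .
\]
A context $x$ has width at most $\wb_s$ exactly when $p_s\|x\|^2_{A_s^{-1}}\le1$. If $A_s$ is diagonal with integer $j$th entry $m$ and its buffer is empty, then the $(g(m)-m)$th copy of $e_j$ stored in layer $s$ is the first to trigger, and it raises that entry to $g(m)$.

Let $n\to\infty$ through $\mathcal G$ and set $d=n^2$. All claims below are for large $n$; in particular $S>3$ and $g(n)>n+1$. As $T$ runs from $1$ to $n^7$, we have $\alpha_1^2=O(\log n)$, and $p_2$ rises from $o(1)$ to at least $16n$ in steps of size $o(1)$. Choose $T\le n^7$ such that
\[
n<p_2\le n+1 .
\]
Then $T=\Theta(n^7/\log n)$, so $T\ge d^3$ and $\alpha_1^2\ge6\ln d$. Also $p_0=\Theta(n^3)$ and $\wb_2=\alpha_1/\sqrt{p_2}\to0$.

\paragraph{Stage 1: filling layers $0$, $1$ and $2$.} For $s=0,1$, let $\lambda_s$ be the least element of $\mathcal G$ that is at least $p_s$, so that $\lambda_s\le2p_s+1$. For $j=1,\dots,d$ in turn, offer $e_j$ for $(\lambda_0-1)+(\lambda_1-1)+(n-1)$ rounds. These three groups of rounds go to layers $0$, $1$ and $2$ respectively. Afterwards all buffers are empty, and
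\[
A_s=\lambda_sI,\quad\hat\theta_s=(1-1/\lambda_s)e_d+\zeta_s\quad(s=0,1),\qquad A_2=nI,\quad b_2=(n-1)e_d+\sqrt{n-1}\,Z .
\]
Here $\zeta_0,\zeta_1,Z$ are independent centered Gaussian vectors, $Z\sim N(0,I)$, and $\zeta_s$ has covariance at most $I/p_s$. All later rounds pass layers $0$ and $1$, so these layers never change again.

\paragraph{Probes.} Let $c=2\wb_2\,n/(n-1)=(1+o(1))\wb_1$ and $\bar u=(e_1+\dots+e_{d-1})/\sqrt{d-1}$. For $u\in\{e_1,\dots,e_{d-1},\bar u\}$, to \emph{probe} $u$ means to present the two contexts
\[
0\qquad\text{and}\qquad y_u=0.9u-ce_d .
\]
Note that $\|y_u\|^2=0.81+o(1)$. Put $h=cZ_d/0.9$. Consider the event that $|h|\le1$ and that, for all $d$ choices of $u$,
\[
|y_u^\top\zeta_0|\le0.05\,\wb_0,\qquad|y_u^\top\zeta_1|\le0.9\,\wb_1 .
\]
It fails with probability at most $o(1)+2d(e^{-\alpha_0^2/800}+e^{-0.4\alpha_1^2})=o(1)$. From now on we condition on values of $\zeta_0,\zeta_1,Z_d$ in this event.

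The layer-$0$ width of $y_u$ is $\wb_0\|y_u\|\sqrt{p_0/\lambda_0}\ge0.6\,\wb_0$, whereas $|y_u^\top\hat\theta_0|\le0.6\,\wb_0$ and $|y_u^\top\hat\theta_1|\le2\wb_1$. Hence both arms of a probe belong to $\Ac_0$, $\Ac_1$ and $\Ac_2$. Since $A_2\succeq nI$ and $p_2\|y_u\|^2\le n$, every probe also passes layer $2$. Only copies of $e_1,\dots,e_{d-1}$ will be added to that layer, so at all later times
\begin{equation}\label{eq:probe}
y_u^\top\hat\theta_2=0.9\Big(u^\top\hat\theta_2-\frac{\sqrt{n-1}}{n}\,h\Big)-2\wb_2 .
\end{equation}
Layer $2$ eliminates $y_u$ exactly when \eqref{eq:probe} is below $-2\wb_2$. It eliminates $0$ exactly when \eqref{eq:probe} exceeds $2\wb_2$.

\paragraph{Stage 2: creating the bias.} For $j=1,\dots,d-1$ in turn, offer $e_j$ once, probe $e_j$ twice, and offer $e_j$ another $g(n)-n-1$ times. As $n<p_2$, the first offer enters the layer-$2$ buffer, and it does not trigger. At this point $e_j^\top\hat\theta_2=\sqrt{n-1}\,Z_j/n$, so \eqref{eq:probe} leaves two cases.
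\begin{itemize}[leftmargin=*]
\item If $Z_j<h$, both probes pull the zero vector and trigger nothing. The remaining offers enter layer $2$, and the last of them triggers. The $j$th entry of $A_2$ ends at $m_j=g(n)$.
\item If $Z_j\ge h$, then $y_{e_j}$ reaches layer $3$. No context stored there so far has a nonzero $j$th coordinate. Hence $\|y_{e_j}\|^2_{A_3^{-1}}\ge0.81>1/p_3$, and $y_{e_j}$ is pulled in layer $3$. If the first probe does not trigger, the second does, by Lemma~\ref{lem:det} and $1.62>C$. \emph{The printed rule now synchronizes layer $2$}, whose $j$th entry becomes $m_j=n+1\ge p_2$. The remaining offers pass layer $2$.
\end{itemize}
In both cases the layer-$2$ buffer ends empty, and $e_j^\top\hat\theta_2=(\sqrt{n-1}\,Z_j+\xi_j)/m_j$. Here $\xi_j$ is the total noise of the first $m_j-n$ offers of $e_j$ in this stage, which is $N(0,m_j-n)$ given $Z$. These $d-1$ coordinates are i.i.d. Their second moment is at most $(g(n)-1)/n^2\le2/n$. With $\varphi$ the standard normal density, their mean is
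\[
\sqrt{n-1}\,\varphi(h)\Big(\frac1{n+1}-\frac1{g(n)}\Big)=\Omega(n^{-1/2}),
\]
because $|h|\le1$ and $C$ is fixed. Thus $\bar u^\top\hat\theta_2$ has mean $\Omega(\sqrt n)$ and variance at most $2/n$. By Chebyshev's inequality, \eqref{eq:probe} with $u=\bar u$ exceeds $2\wb_2$ with probability $1-o(1)$.

\paragraph{Stage 3: incurring the regret.} Probe $\bar u$ in every remaining round. Layers $0$, $1$ and $2$ no longer change, so on the event just described each of these rounds eliminates the optimal arm $0$ and costs $c\ge\wb_0/2$. The first two stages take $O(dp_0)=O(n^5)=o(T)$ rounds. Therefore, with probability $1-o(1)$,
\[
R_T\ge\frac T2\cdot\frac{\wb_0}2=\frac d4\sqrt{dT}.
\]
The contexts of all three stages are fixed in advance, so the adversary is oblivious. This proves Proposition~\ref{prop:counter}. \qed

\end{document}
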